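# The Restart Length of GMRES for Normal Matrices with Eigenvalues on $n$ Rays

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the restart length that GMRES requires when all that is known about a nonsingular real normal matrix is that its eigenvalues lie on $n$ rays from the origin. GMRES(m) converges for every such matrix and every initial vector if and only if $m\ge 2^n/3$. Exponential growth in $n$ persists when the condition number is bounded by any fixed $\kappa>1$, and the base of the exponential tends to 2 as $\kappa\to\infty$. For real or complex normal matrices, we also characterize the sets of eigenvalue arguments that guarantee convergence.

**Keywords:** GMRES, restarting, stagnation, normal matrices.

**AMS(MOS) classifications:** 65F10, 30C10

## 1. Introduction.

The GMRES method of Saad and Schultz [11] is usually restarted every $m$ steps. The restarted method, GMRES(m), may stall, and one would like to choose $m$ from rough information about the matrix so that stalling is impossible.

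Strikwerda and Stodder [13] give two guarantees that do not involve the moduli of the eigenvalues. They show that GMRES(2) converges for symmetric and skew-symmetric matrices. They also show that GMRES(m) converges for normal matrices with eigenvalues in $m$ equally spaced open sectors of angle $\pi/m$. The first result concerns spectra on two rays. This leads us to ask what restart length is needed for $n$ rays in arbitrary position.

With one eigenvalue on each ray, $m=n$ is enough. With any number of eigenvalues on each ray, we prove that the answer for real normal matrices is exactly
$$\lceil 2^n/3\rceil = 1,\ 2,\ 3,\ 6,\ 11,\ 22,\ 43,\ \ldots$$
Equivalently, the smallest number of rays on which such a matrix can stall GMRES(m) is $\lfloor\log_2 3m\rfloor+1$. The familiar cyclic permutation example [2] uses $m+1$ rays.

One might suspect that this is an effect of extreme ill conditioning. We prove that for every fixed bound $\kappa>1$ on the condition number, the required restart length is still exponential in $n$. For each $b<2$ there is a fixed $\kappa$ for which it exceeds $b^n$ for all large $n$.

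Stalling was characterized by Faber, Joubert, Knill, and Manteuffel [6] and in [13]. Complete stagnation is studied in [14], sufficient conditions excluding stagnation are given in [12], and the related polynomial numerical hulls of normal matrices are studied in [5].

The closest quantitative work that we know is by Chen, Epperly, Mahoney, Meyer, and Urschel [4]. For normal matrices with condition number at most $\kappa$, where $\kappa\ge600$, and an eigenvalue-free sector of angle $\theta$, they show that the worst-case number of steps for a fixed residual reduction is of order $\theta^{-2}\kappa^{\pi/\theta}$. For $n$ rays this gives the upper bound $O(n^2\kappa^{n/2})$, whereas our bound $\lceil 2^n/3\rceil$ for real matrices is independent of $\kappa$. Their lower bound allows eigenvalues anywhere in a two-dimensional region and does not apply to a prescribed number of rays.

Our two arithmetic lemmas, 4.1 and 5.1, come from work on packing cubes in a torus and the Shannon capacity of graphs [1], [3], [9]. We include their proofs.

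Section 2 reduces stalling to a question of convexity, and section 3 gives the condition on the arguments. Examples are in section 4 and the exact restart length is in section 5. Section 6 contains an estimate for polynomials that is used in section 7 to treat bounded condition numbers.

## 2. Stalling for Normal Matrices.

All matrices are nonsingular. Matrices and vectors have entries in $\mathbb F$, where $\mathbb F=\mathbb R$ unless we mention the complex case. We say that GMRES(m) *converges* for $A$ if it does so from every initial vector, and that it *stalls* otherwise. By [13, Theorem 3.1], see also [6], it stalls if and only if there is a vector $v\neq0$ with
$$(v,A^jv)=0\qquad\text{for } 1\le j\le m. \tag{2.1}$$

The *directions* of $A$ are the arguments of its eigenvalues modulo $2\pi$. Thus the real axis counts as two rays. Let $M(n,\kappa)$ be the least $m$ such that GMRES(m) converges for every real normal matrix with at most $n$ directions and condition number at most $\kappa$. We write $M(n)$ when the condition number is unrestricted. The function $M(n,\kappa)$ is nondecreasing in both variables.

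Set $\mu(z)=(z,z^2,\ldots,z^m)$ in the complex case, and let $\mu(z)$ be the real part of this vector in the real case. The following lemma is standard; compare [7].

**Lemma 2.1.** *Let $E\subset\mathbb C\setminus\{0\}$, and in the real case let $E$ be closed under conjugation. GMRES(m) stalls for some normal matrix with spectrum in $E$ if and only if $0$ is in the convex hull of $\mu(E)$. For compact $E$, this holds if and only if there is no polynomial $g$ over $\mathbb F$ of degree at most $m$ with $g(0)=0$ and $\operatorname{Re}g>0$ on $E$.*

*Proof.*

A complex normal matrix is unitarily diagonalizable. A real normal matrix is orthogonally similar to a direct sum of scalars and multiples of plane rotations. In both cases the vector with components $(v,A^jv)$ equals $\sum_l\alpha_l\mu(z_l)$. Here the $z_l$ are eigenvalues and the $\alpha_l$ are the squared norms of the corresponding parts of $v$. Every finite nonnegative combination of points of $\mu(E)$ arises in this way, which proves the first statement.

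The real linear functionals of $\mu(z)$ are the functions $\operatorname{Re}g(z)$. The second statement is therefore the strict separation of a point from a compact convex set. ∎

By Carathéodory's theorem, a real stalling matrix in Lemma 2.1 can be chosen of order at most $2m+2$.

Suppose that $\sum\alpha_l\operatorname{Re}z_l^j=0$ for $1\le j\le m$. Replace each $z_l$ by all of its $p$th roots, each with weight $\alpha_l/p$. The new power sums vanish when $p$ does not divide $j$, and otherwise they repeat the old ones. They therefore vanish for $1\le j<p(m+1)$. Taking $m=M(n,\kappa)-1$ gives
$$M(pn,\kappa^{1/p})\ge p\,M(n,\kappa). \tag{2.2}$$

## 3. A Condition on the Directions.

We say that an exponent $j\ge1$ *resolves* a set $\Theta$ of directions if, for some $c\in\mathbb F$, the function $\operatorname{Re}(ce^{ij\theta})$ is nonnegative on $\Theta$ and not identically zero there. In the real case this means that $\cos j\theta$ takes exactly one nonzero sign on $\Theta$. In the real case all sets of directions, including subsets, are taken to be symmetric under $\theta\mapsto-\theta$.

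**Theorem 3.1.** *In either the real or the complex case, GMRES(m) converges for all normal matrices with directions in $\Theta$ if and only if every nonempty subset of $\Theta$ is resolved by some $j\le m$.*

*Proof.*

Suppose that the condition holds and that $\sum\alpha_l\mu(z_l)=0$, where all $\alpha_l>0$ and the arguments of the $z_l$ are in $\Theta$. Let $j$ and $c$ resolve this set of arguments, symmetrized in the real case. Then $\sum\alpha_l\operatorname{Re}(cz_l^j)$ is zero, although its terms are nonnegative and not all zero. This is impossible, so Lemma 2.1 gives convergence.

Conversely, assume convergence. Let $\Theta'\subset\Theta$ be nonempty, and let $E$ be the union of its rays without the origin. The convex hull of $\mu(E)$ does not contain $0$, so it can be properly separated from $0$ [10, Theorem 11.3]. Thus there are $g_j\in\mathbb F$ such that
$$\sum_{j=1}^m r^j\operatorname{Re}(g_je^{ij\theta})\ge0\qquad\text{for } r>0,\ \theta\in\Theta',$$
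and the sum is not identically zero. Take the largest $j$ for which $\operatorname{Re}(g_je^{ij\theta})$ is not identically zero on $\Theta'$. Letting $r\to\infty$ shows that this $j$ resolves $\Theta'$. ∎

For open sets we obtain a converse to the sector theorem [13, Theorem 5.3].

**Theorem 3.2.** *Let $\Theta$ be open and nonempty. GMRES(m) converges for all complex normal matrices with directions in $\Theta$ if and only if, for some $j\le m$ and some real $\delta$, we have $\cos j(\theta-\delta)>0$ on $\Theta$.*

*Proof.*

Such a $j$ resolves every nonempty subset. Conversely, if $j$ resolves $\Theta$, then some function $\cos j(\theta-\delta)$ is nonnegative on $\Theta$. It changes sign at each of its zeros, so it is positive on the open set $\Theta$. ∎

## 4. Examples.

**Example 1.**

Four rays already suffice to stall GMRES(5). Let $Q$ be the plane rotation through $\pi/3$, and let $c,d>0$ satisfy $c+c^{-1}=7$ and $d+d^{-1}=19$. Set
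$$A=\operatorname{diag}(1,\,-d,\,-d^{-1},\,cQ,\,c^{-1}Q),$$
$$v=(\sqrt{30},\ d^{-3/2},\ d^{3/2},\ \sqrt{14}\,c^{-3/2},\ 0,\ \sqrt{14}\,c^{3/2},\ 0)^T.$$
The directions are $0$, $\pi$, and $\pm\pi/3$, and
$$(v,A^jv)=30+(-1)^j(d^{j-3}+d^{3-j})+14\,(c^{j-3}+c^{3-j})\cos(j\pi/3).$$
This is $30-359+329$ for $j=1,5$, it is $30+19-49$ for $j=2,4$, and it is $30-2-28$ for $j=3$. So (2.1) holds with $m=5$.

**Example 2.**

To extend the first example, define $q_0=1$ and $q_k=4q_{k-1}-1$, so that $3q_k=2\cdot4^k+1$. We have
$$\lceil2^n/3\rceil=q_k\ \text{ for } n=2k+1,\qquad \lceil2^n/3\rceil=2q_k\ \text{ for } n=2k+2.$$
Let $\langle x\rangle$ be the distance from $x$ to the nearest integer. The next lemma is a case of a construction of Polak and Schrijver [9, Theorem 9.3.3].

**Lemma 4.1.** *Let $k\ge1$ and $q=q_k$. If $q$ does not divide the integer $j$, then $\langle4^lj/q\rangle>1/4$ for some $l$ with $0\le l<k$.*

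*Proof.*

Suppose not. Since $q$ is odd, there are integers $a_l\equiv4^lj \pmod q$ with $0<|a_l|<q/4$ for $0\le l<k$. Let $s_l$ be the sign of $a_l$. We may assume that $s_0=1$.

The number $4a_l-a_{l+1}$ is a multiple of $q$. Its size and sign force it to equal $q(s_l-s_{l+1})/2$. Hence $4^{k-1}a_0-a_{k-1}=qD$, where
$$D=\sum_{l=0}^{k-2}4^{k-2-l}\,\frac{s_l-s_{l+1}}2\equiv\frac{1-s_{k-1}}2\pmod 3 .$$
Using $3q=8\cdot4^{k-1}+1$, we find that
$$u=(8a_{k-1}+a_0)/q=3a_0-8D$$
is an integer congruent to $D$ modulo 3. If $s_{k-1}=1$, then $0<u<9/4$ and $u\equiv0$. If $s_{k-1}=-1$, then $-2<u<1/4$ and $u\equiv1$. Both are impossible. ∎

Consider the two sets
$$\{0\}\cup\{\pm2\pi4^l/q_k: 0\le l<k\},\qquad \{0,\pi\}\cup\{\pm\pi4^l/q_k: 0\le l<k\}.$$
On the first set, $\cos j\theta$ takes both signs for $1\le j<q_k$, by Lemma 4.1. On the second, it takes both signs for $1\le j<2q_k$. This follows from the directions $0$ and $\pi$ when $j$ is odd, and from Lemma 4.1 when $j$ is even. The sets have at most $2k+1$ and $2k+2$ elements, so Theorem 3.1 gives
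$$M(n)\ge\lceil2^n/3\rceil. \tag{4.1}$$

**Example 3.**

Exponential growth does not require special directions. Choose $\theta_1,\ldots,\theta_k$ independently and uniformly in $(0,\pi)$. A given $j$ resolves $\{\pm\theta_l\}$ with probability $2^{1-k}$. So with probability at least $1-m2^{1-k}$, GMRES(m) stalls for some real normal matrix with eigenvalues on these $2k$ rays.

## 5. The Exact Restart Length.

We now show that Example 2 is the worst case. The lemma is the usual slicing bound for cube packings; see [1], [9].

**Lemma 5.1.** *Among any $q_k+1$ points of $(\mathbb R/\mathbb Z)^k$, not necessarily distinct, there are two that differ by at most $1/4$ in every coordinate.*

*Proof.*

This is trivial for $k=0$. For $k\ge1$ there are $4q_{k-1}$ points. Cover the circle by four closed arcs of length $1/4$, with the last coordinate of one of the points as a common endpoint of two arcs. That point is counted twice, so one arc contains the last coordinates of more than $q_{k-1}$ points. Apply the induction hypothesis to these points. ∎

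**Theorem 5.2.** *GMRES(m) converges for every real normal matrix with eigenvalues on at most $n$ rays if and only if $m\ge2^n/3$. That is, $M(n)=\lceil2^n/3\rceil$.*

*Proof.*

By (4.1) and Theorem 3.1, it suffices to show that for every $n$, a symmetric set $\Theta$ of exactly $n$ directions is resolved by some $j\le\lceil2^n/3\rceil$. Write the nonreal directions as $\pm\theta_l$, and let $\xi$ be the vector with components $\theta_l/2\pi$.

First let $n=2k+1$. Then $\Theta$ contains exactly one of $0$ and $\pi$. Adding $\pi$ to all directions multiplies $\cos j\theta$ by $(-1)^j$, so we may assume that $0\in\Theta$. Apply Lemma 5.1 to $0,\xi,\ldots,q_k\xi$ and take a difference. We obtain $j$ with $1\le j\le q_k$ and $\cos j\theta_l\ge0$ for all $l$. Since $0\in\Theta$, this $j$ resolves $\Theta$.

Next let $n=2k+2$, with both $0$ and $\pi$ in $\Theta$. The same argument applied to $2\xi$ gives an even $j\le2q_k$ that resolves $\Theta$.

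Finally let $n=2k+2$, with no real direction in $\Theta$. Now $\xi$ has $k+1$ components. Consider the $4q_k+2$ points
$$j\xi+\tfrac s2(1,\ldots,1),\qquad 0\le j\le2q_k,\quad s\in\{0,1\}.$$
More than $q_k$ of them have their last coordinates in the same half-open quarter of the circle. By Lemma 5.1, two of these also differ by at most $1/4$ in each of the first $k$ coordinates. The two points have different values of $j$, since otherwise they would differ by $1/2$.

Their difference gives $j$ and $s$ with $1\le j\le2q_k$ and $(-1)^s\cos j\theta_l\ge0$ for all $l$. The inequality is strict for $l=k+1$. Thus $j$ resolves $\Theta$. ∎

If the eigenvalues of a real normal matrix $A$ lie on $n$ full lines through the origin, then $A^2$ has at most $n$ directions. So $m=2\lceil2^n/3\rceil$ suffices for $A$, and the construction leading to (2.2), with $p=2$, shows that no smaller $m$ suffices for all such matrices.

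For complex normal matrices with $n$ directions, we may rotate one direction to $0$ and apply Lemma 5.1 to the others. The required restart length therefore lies between $\lceil2^n/3\rceil$ and $q_{n-1}$.

## 6. An Estimate for the Argument of a Polynomial.

The proof of Theorem 3.1 lets $r\to\infty$, so that one monomial dominates. With a bounded condition number this is not possible. Instead we count how many times a polynomial winds about zero between two rays.

Let $\Theta$ be a finite set of directions containing $0$, regarded as a $2\pi$-periodic subset of $\mathbb R$. Fix constants with
$$0<W\le\pi,\qquad 0<\eta\le\pi/10,\qquad T\ge2W\log(2\pi m/\eta).$$
Throughout this section $g$ is a complex polynomial of degree at most $m$ with $g(0)=0$ and no other zero on the rays of $\Theta$. We assume that
$$\operatorname{Re}g(e^{t+i\theta})>0\quad\text{and}\quad|\arg g(e^t)|\le\eta\qquad\text{for } |t|\le T,\ \theta\in\Theta. \tag{6.1}$$

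For $\theta\in\Theta$, let $\beta_\theta(t)$ be the continuous argument of $g(e^{t+i\theta})$ that lies in $(-\pi/2,\pi/2)$ for $|t|\le T$. The argument of each linear factor of $g$ varies by at most $\pi$ along a ray, and that of the factor $z$ is constant. Hence $|\beta_\theta|\le\pi m$ on $\mathbb R$.

Set $\Phi(\zeta)=zg'(z)/g(z)$, where $z=e^\zeta$ and $\zeta=t+i\theta$. Then $\operatorname{Im}\Phi=\beta_\theta'$ on the rays, and $\operatorname{Re}\Phi$ is the derivative of $\arg g$ with respect to $\theta$.

A *sector* is an interval $J=[\phi,\psi]$ with endpoints in $\Theta$. We define $F_J$ and $N_J$ by
$$F_J(t)=\int_J\operatorname{Re}\Phi(t+i\theta)\,d\theta=2\pi N_J(t)+\beta_\psi(t)-\beta_\phi(t).$$
The function $N_J$ is integer valued and additive in $J$. By the argument principle it is a nondecreasing step function. It has a unit jump at $t_k$ for each zero $e^{t_k+i\theta_k}$ of $g$ with $\theta_k\in J$, counted with multiplicity.

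We smooth in $t$ with the kernel $K=\sigma'$, where $\sigma(t)=1/(1+e^{-t/W})$, and we write $\tilde h=K*h$. From $WK=\sigma(1-\sigma)$ we obtain
$$|K'|\le K/W,\qquad|K''|\le K/W^2,\qquad K(t+s)\le e^{|s|/W}K(t). \tag{6.2}$$
Note that $\tilde N_J'(t)=\sum_kK(t-t_k)$.

The mass of $K$ outside $[-T/2,T/2]$ is at most $2e^{-T/2W}\le\eta/(\pi m)$. Hence for $|t|\le T/2$ we have $K*|\beta_\theta|\le\pi/2+\eta$ and $K*|\beta_0|\le2\eta$. For such $t$ it follows that
$$|\tilde F_J-2\pi\tilde N_J|\le\begin{cases}4&\text{for every sector } J,\\ \pi/2+3\eta&\text{if } J=[0,\psi].\end{cases} \tag{6.3}$$

The first lemma shows that a smoothed winding number cannot stay away from the integers for long.

**Lemma 6.1.** *If $\langle\tilde N_J(t)\rangle\ge\delta>0$ throughout a closed interval, then the length of the interval is less than $2W/\delta$.*

*Proof.*

The function $\sigma$ differs from the unit step by at most $\min(\sigma,1-\sigma)\le2WK$. Hence $\langle\tilde N_J\rangle\le2W\tilde N_J'$. On the interval, $\tilde N_J$ therefore has slope at least $\delta/2W$, while it increases by less than 1. ∎

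The second lemma shows that the winding in a sector of width $W$ is spread almost evenly, up to a shift in $t$.

**Lemma 6.2.** *Let $J\subset S$ be sectors, with $|S|=W$. For $|t|\le T/2$,*
$$\tilde N_S(t-W)-1\ \le\ \frac{W}{2\pi|J|}\,\tilde F_J(t)\ \le\ \tilde N_S(t+W)+1 .$$

*Proof.*

We do not use the special bound on $\beta_0$, so we may rotate and take $S=[0,W]$. For an integer $l\ge1$ put $\omega=l\pi/W$ and
$$c_l(t)=\int_0^W\operatorname{Re}\Phi(t+i\theta)\cos\omega\theta\,d\theta,\qquad\gamma=(-1)^l\beta_W-\beta_0 .$$
Let $t$ differ from all the $t_k$. Integrate $\Phi(\zeta)e^{\omega(\zeta-t)}$ around the part of the strip $0<\theta<W$ to the left of $t$, and integrate $\Phi(\zeta)e^{-\omega(\zeta-t)}$ around the part to the right. The function $\Phi$ is bounded at both ends of the strip. Taking imaginary parts in the residue theorem and subtracting, we obtain
$$2c_l(t)=2\pi\sum_k\cos(\omega\theta_k)\,Y(t-t_k)+(Y*\gamma')(t),\qquad Y(t)=\operatorname{sgn}(t)\,e^{-\omega|t|},$$
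where the sum is over the zeros in $S$.

Let $H=K*Y=-\omega^{-1}K'*e^{-\omega|\cdot|}$. By (6.2),
$$K*e^{-\omega|\cdot|}\le\frac{2K}{\omega-1/W}\le\frac{3K}\omega,$$
and therefore $|H|\le3K/(\omega^2W)$ and $|H'|\le3K/(\omega^2W^2)$. Since $H*\gamma'=H'*\gamma$, and $K*|\gamma|\le4$ for $|t|\le T/2$, we have
$$2|\tilde c_l(t)|\le\frac3{\omega^2}\left(\frac{2\pi}W\tilde N_S'(t)+\frac4{W^2}\right).$$

Let $a(t,\theta)$ be the convolution of $K$ with $\operatorname{Re}\Phi(\cdot+i\theta)$. The poles of $\Phi$ are simple and hence integrable in the plane, so $a(t,\cdot)$ is integrable and Fubini's theorem applies. The cosine series of $Wa(t,\cdot)$ is
$$\tilde F_S(t)+2\sum_{l\ge1}\tilde c_l(t)\cos(l\pi\theta/W).$$
This series converges absolutely, and $\sum_l\omega^{-2}=W^2/6$. Thus for almost every $\theta\in S$,
$$|Wa-\tilde F_S|\le\pi W\tilde N_S'+2 .$$
Together with (6.3) this gives
$$\left|\frac{W}{2\pi}a(t,\theta)-\tilde N_S(t)\right|\le\frac W2\tilde N_S'(t)+1 .$$

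By (6.2), $\tilde N_S'(t+s)\ge e^{-|s|/W}\tilde N_S'(t)$. Hence both $\tilde N_S(t+W)-\tilde N_S(t)$ and $\tilde N_S(t)-\tilde N_S(t-W)$ are at least $\frac W2\tilde N_S'(t)$. Averaging over $\theta\in J$ proves the lemma. ∎

## 7. Bounded Condition Numbers.

Define
$$b_-(\kappa)=\liminf_{n\to\infty}M(n,\kappa)^{1/n},\qquad b_+(\kappa)=\limsup_{n\to\infty}M(n,\kappa)^{1/n}.$$
When $\kappa=1$ there are at most $n$ distinct eigenvalues, so $M(n,1)\le n$. Any larger bound on the condition number changes the growth completely.

**Theorem 7.1.** *For real normal matrices the following hold.*

*(a) $b_-(\kappa)\to2$ as $\kappa\to\infty$.*

*(b) There is an absolute constant $c>0$ such that $b_-(\kappa)\ge\kappa^c$ for $1<\kappa\le4$. In particular, $b_-(\kappa)>1$ for every $\kappa>1$.*

*(c) $b_+(\kappa)\le\min(2,\sqrt\kappa)$ for every $\kappa>1$.*

The lower bounds rest on the next theorem. We say that a finite set $X$ of positive numbers *covers* $[1,R]$ if for each real $y\in[1,R]$ there is an $x\in X$ with $\cos xy<0$.

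**Theorem 7.2.** *Let $X$ cover $[1,R]$, where $R>1$. There is a finite $\kappa$, depending only on $X$ and $R$, such that for all sufficiently large integers $L$,*
$$M\big(L(2|X|+1),\kappa\big)>\lfloor R^L\rfloor .$$

The construction uses $L$ equally spaced rays together with a cluster of rays near the positive axis. The equally spaced rays force a polynomial to wind near the positive axis. The cluster then rules out every possible rate of winding. The selection of an interval of slow growth in Step 2 follows a familiar idea from Wiman–Valiron theory [8].

*Proof.*

By compactness there is an $\eta\in(0,\pi/10]$ such that for each $y\in[1,R]$, some $x\in X$ satisfies
$$\operatorname{dist}(xy,2\pi\mathbb Z)\ge\pi/2+5\eta. \tag{7.1}$$
Set $\delta=\eta/2\pi$, and fix an integer $B\ge36$ with $B\ge6R\max X/\eta$. For $L\ge2B$ let
$$m=\lfloor R^L\rfloor,\qquad w=2\pi/L,\qquad W=Bw,\qquad D=(2+2/\delta)W .$$
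Let $\Theta$ consist of the multiples of $w$ and the directions $\pm xR^{-h}w$, for $x\in X$ and $0\le h<L$. There are at most $L(2|X|+1)$ directions. Choose $T$ with
$$T\ge700,\qquad T\ge2W\log(2\pi m/\eta),\qquad T\ge2D(2+2B\log2m). \tag{7.2}$$
Since $W\le\pi$ and $W\log m\le2\pi B\log R$, we can choose $T$ independently of $L$. Put $\kappa=e^{2T}$.

By Lemma 2.1, it suffices to show that no real polynomial $g$ of degree at most $m$ has $g(0)=0$ and $\operatorname{Re}g(e^{t+i\theta})>0$ for all $|t|\le T$ and $\theta\in\Theta$. Suppose that there is one. It is real and positive on $[e^{-T},e^T]$. After replacing $g(z)$ by $g(e^{i\varepsilon}z)$ for a suitable small $\varepsilon$, all the assumptions of section 6 hold.

*Step 1.* We show that
$$\tilde N_{[0,W]}(t)\ge B/5\qquad\text{for } t\ge0. \tag{7.3}$$

Call the sectors $[lw,(l+1)w]$ *cells*, and call a cell $I$ *active* at $t$ if $\tilde N_I(t)\ge11/12$. An active cell remains active as $t$ increases. As $t\to-\infty$, the sum of the integers $N_I(t)$ over one full turn is the order of the zero of $g$ at the origin, which is at least 1. So some cell has $N_I\ge1$ on all of $\mathbb R$ and is always active.

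Suppose that $I$ is active at some $t\in[-350,0]$. By (6.3),
$$\tilde F_I(t)/2\pi\ge\tfrac{11}{12}-\tfrac23=\tfrac14 .$$
By Lemma 6.2, every sector $S$ of width $W$ that contains $I$ satisfies
$$\tilde N_S(t+W)\ge B/4-1. \tag{7.4}$$

Take for $S$ the $B$ consecutive cells beginning with $I$, and for $J$ the last six of them. Lemma 6.2 and (7.4) give
$$\tilde F_J(t+2W)/2\pi\ge\frac6B\left(\frac B4-2\right)\ge\frac76 .$$
Hence $\tilde N_J(t+2W)\ge1/2$ by (6.3), and one of the six cells has smoothed winding number at least $1/12$ at $t+2W$. By Lemma 6.1, that cell is active at $t+26W$.

Thus an increase of $26W$ in $t$ produces an active cell that is between $B-6$ and $B-1$ places further along. Such moves cannot jump over the $B$ cells of $[0,W]$, taken modulo $2\pi$. They reach one of these cells in at most $L/(B-6)\le2L/B$ moves. The total increase in $t$ is at most $52WL/B=104\pi<327$.

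Starting at $t=-350$, we conclude that a cell of $[0,W]$ is active at $t=-23$. Now (7.4) gives (7.3), because $B/4-1\ge B/5$.

*Step 2.* Let $S=[0,W]$. As $t\to\infty$, $F_S(t)$ tends to $W\deg g$. Since $|\beta_\theta|\le\pi m$ and $N_S$ is nondecreasing, we have $N_S\le2m$.

By (7.2), the interval $[0,T/2]$ contains more than $2B\log2m$ consecutive intervals of length $D$. On $[0,T/2]$ the function $\tilde N_S$ lies between $B/5$ and $2m$, so it cannot grow by the factor $1+1/B\ge e^{1/2B}$ on each of them. Hence there are an interval $[t_0,t_0+D]\subset[0,T/2]$ and a number $\nu\in[B/5,2m]$ such that
$$\nu\le\tilde N_S(t)\le(1+1/B)\nu\qquad\text{for } t_0\le t\le t_0+D .$$

The number $2\pi\nu/B$ lies in $[1,R^L]$. Write it as $R^hy$ with $0\le h<L$ and $y\in[1,R]$. Choose $x$ as in (7.1) and let $J=[0,xR^{-h}w]$. Then $J\subset S$ and $2\pi|J|\nu/W=xy$.

For $t_0+W\le t\le t_0+D-W$, Lemma 6.2 gives
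$$|\tilde F_J(t)-xy|\le xy\left(\frac1B+\frac1\nu\right)\le\frac{6xy}B\le\eta .$$
By (6.3), $|2\pi\tilde N_J(t)-xy|\le\pi/2+4\eta$. By (7.1), it follows that $\langle\tilde N_J(t)\rangle\ge\delta$. This holds on a closed interval of length $D-2W=2W/\delta$, which contradicts Lemma 6.1. ∎

*Proof of Theorem 7.1.*

(a) Fix $k,p\ge1$. Let $q=q_k$, $R=q^p-1$, and
$$X=\{2\pi4^lq^{-h}:\ 0\le l<k,\ 1\le h\le p\}\ \cup\ \{2\pi2^l:\ 0\le l\le2k\}.$$
We claim that $X$ covers $[1,R]$. Let $y\in[1,R]$, and let $j$ be a nearest integer to $y$.

If $|y-j|>4^{-k-1}$, then $2^l|y-j|\in(1/4,1/2]$ for some $l$ with $0\le l\le2k$. Then $\cos(2\pi2^ly)<0$.

Otherwise write $j=q^{h-1}j'$, where $1\le h\le p$ and $q$ does not divide $j'$. By Lemma 4.1, some $l<k$ has $\langle4^lj'/q\rangle>1/4$. This distance is a multiple of $1/q$, so it is at least $1/4+1/(4q)$. The number $4^lq^{-h}y$ differs from $4^lj'/q$ by at most $1/(16q)$. Hence $\cos(2\pi4^lq^{-h}y)<0$, and the claim is proved.

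Since $|X|\le kp+2k+1$ and $M$ is nondecreasing in $n$, Theorem 7.2 provides a finite $\kappa$ with
$$b_-(\kappa)\ge(q^p-1)^{1/(2kp+4k+3)} .$$
As $p\to\infty$ the right side tends to $q_k^{1/2k}$, and this tends to 2 as $k\to\infty$. Finally, $b_-$ is nondecreasing, and it is at most 2 by Theorem 5.2.

(b) By (a), there is a $\kappa_0\ge4$ with $b_-(\kappa_0)\ge3/2$. For $1<\kappa\le4$ let
$$p=\lceil\log\kappa_0/\log\kappa\rceil\le2\log\kappa_0/\log\kappa .$$
By (2.2) and monotonicity, $b_-(\kappa)\ge(3/2)^{1/p}\ge\kappa^c$, where $c=\log(3/2)/(2\log\kappa_0)$.

(c) The bound 2 follows from Theorem 5.2. The bound $\sqrt\kappa$ is the rate found in [4] for an angular gap of $2\pi/n$. We need it for small $\kappa$, so we give a direct proof using the Mittag-Leffler function.

Fix $\varepsilon\in(0,1)$. Some two consecutive rays are at least $2\pi/n$ apart. After multiplying the matrix by a complex scalar, which does not affect (2.1), we may assume that its spectrum lies in
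$$E=\{z:\ 1+\varepsilon\le|z|\le(1+\varepsilon)\kappa,\ |\arg z|\ge\pi/n\}.$$
Let $\rho=(1+\varepsilon)n/2$ and $\vartheta=(1+\varepsilon/2)\pi/2$. Let $C$ be the Hankel contour consisting of the arc $|s|=1$, $|\arg s|\le\vartheta$ and the two half-lines $\arg s=\pm\vartheta$, $|s|\ge1$. Hankel's formula for $1/\Gamma$ gives
$$G(z)=\sum_{j\ge0}\frac{z^j}{\Gamma(1+j/\rho)}=\frac1{2\pi i}\int_C\frac{e^s}{1-zs^{-1/\rho}}\,\frac{ds}s$$
for $|z|<1$, and by analytic continuation for $|\arg z|>\vartheta/\rho$.

The difference $\pi/n-\vartheta/\rho$ is a fixed positive multiple of $1/n$. Hence $|1-zs^{-1/\rho}|^{-1}=O(n)$ uniformly for $z\in E$ and $s\in C$. Since $e^s$ decays exponentially along $C$, the contribution of $|s|>\sqrt n$ tends to zero as $n\to\infty$. On the rest of $C$, $s^{-1/\rho}$ tends uniformly to 1. It follows that
$$\sup_{z\in E}|G(z)-1/(1-z)|\to0 .$$

Let $m=\lceil e\rho((1+\varepsilon)^2\kappa)^\rho\rceil$. From $\Gamma(1+x)\ge(x/e)^x$, the terms of the series with $j\ge m$ are at most $(1+\varepsilon)^{-j}$ in modulus on $E$. Also $\operatorname{Re}\,1/(1-z)<1/2$ for $|z|>1$. So for large $n$, the partial sum $G_m$ of degree $m$ satisfies $\operatorname{Re}(1-G_m)>0$ on $E$.

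Since $1-G_m(0)=0$, the complex case of Lemma 2.1 shows that (2.1) has no nonzero solution. Thus
$$b_+(\kappa)\le\big((1+\varepsilon)^2\kappa\big)^{(1+\varepsilon)/2},$$
and we let $\varepsilon\to0$. ∎

## 8. Conclusions.

For real normal matrices with eigenvalues on $n$ rays, the least restart length that guarantees convergence from every initial vector is $\lceil2^n/3\rceil$. It remains exponential in $n$ under any fixed bound $\kappa>1$ on the condition number. Confining the spectrum to a few rays is therefore much weaker protection against stalling than confining it to a few points.

Two quantities remain undetermined. For complex normal matrices we have only placed the restart length between $\lceil2^n/3\rceil$ and $(2\cdot4^{n-1}+1)/3$. For finite $\kappa$ we have shown that $\log b_\pm(\kappa)$ is of order $\min(1,\log\kappa)$, but we have not found the exact base.
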